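# The Price of Queue-Blind Tier Switching for Multicast Scheduling in Cache-Enabled Heterogeneous Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cache-enabled heterogeneous network with a multiple access constraint, each slot goes either to the macro base station (MBS) or to the small base stations (SBSs). An optimal multicast scheduler makes this choice from all the request queues. We ask how much is lost if the choice ignores the requests altogether. We use the model of Zhou, Cui and Tao with unbounded request counters. We assume that arrivals are independent across queues and i.i.d. across slots, that their variance is at most $D\ge1$ times their mean, and that the MBS needs at least as much power as an SBS for each content. We show that every policy can be replaced by one that chooses the tier with a biased coin, losing a factor $O(D)$ in average delay and a factor $3$ in average power. The bound needs no extra capacity, and does not depend on the load, the caches, or the numbers of cells and contents. In particular, the loss is at most an absolute constant for Poisson requests. The order in $D$ is optimal: for every integer $D$, the loss in total cost can approach $D+1$. If independence across the $N$ small cells is dropped, it can approach $N+1$ even for Poisson requests.

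## I. Introduction

Small cells, edge caches and multicast all reduce the cost of delivering popular contents. In a heterogeneous network (HetNet), however, the macro base station (MBS) interferes with the small base stations (SBSs). A common remedy is to separate the two tiers in time. LTE does this with almost blank subframes, a pattern of slots in which the MBS stays silent [2], [3].

In [1], Zhou, Cui and Tao study multicast scheduling in a cache-enabled HetNet whose tiers cannot transmit together. They formulate the minimization of average delay and power as a Markov decision process and prove that the optimal policy has a threshold structure. They also improve a randomized base policy, which picks the tier with a coin, by one step of policy iteration. Both of their proposed policies choose the tier in every slot from the queues of all cells. The value of this network-wide feedback is not quantified.

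Static sharing between tiers has been studied for unicast traffic. In [2], the authors prove that a fixed time split achieves capacity, and remark that an adaptive split would lower the delay. References [3] and [4] optimize blanking fractions and spectrum partitions from traffic statistics. For a single broadcast server, [5]–[7] approximate the best schedule that ignores the queues, and [8] is competitive against arbitrary request sequences when given a faster server. However, none of these results compares a fixed tier pattern with the best queue-aware policy at equal capacity. To our knowledge, no such bound is known for the model of [1].

In this paper, we determine the worst-case order of this loss. We call a policy *blind* if its tier pattern is independent of the requests. Each base station may still use queue information within its own slots. There are two main difficulties.

- **Analysis of an unknown optimum:** Near critical load, a small loss of capacity can multiply the delay by an unbounded factor. A queue-aware policy may use every slot, whereas a blind policy needs spare capacity in the MBS and in every busy cell at once. We must find this spare capacity inside an arbitrary policy.
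- **Policy design:** An MBS transmission also clears the requests for its content in the small cells. A queue-aware policy can time its transmissions to exploit this. A blind policy must recover the saving without passing the queueing delay of the MBS on to every cell.

Suppose that the counters are unbounded, the arrivals are independent with variance-to-mean ratio at most $D$, and the MBS power is at least the SBS power. We prove that a coin loses a factor $O(D)$ in delay and $3$ in power (Theorem 1). In our policy the MBS never observes the SBS queues. We then show that a loss of order $D$ is unavoidable for blind policies, and that independence across cells cannot be dropped (Theorem 2). The key step is Lemma 4. It uses the fact that the tier pattern cancels from the *difference* of the backlogs of two cells.

Several ingredients are classical. Random push schedules come from [5], [6], the combination of push and pull from [9], and quadratic drift bounds from [10]. The principle that a short queue forces a variable service process appears in [11], and transform test functions appear in [12]. Our lower bound uses the convexity argument of [14] and the square-root capacity assignment of [15].

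Section II gives the model and Section III the problem. Section IV derives properties of an arbitrary policy, and Section V converts that policy into a blind one. Section VI gives the lower bounds, and Section VII concludes. The proofs are in the appendices.

## II. Network Model

There is one MBS, called BS $0$, and there are SBSs $n=1,\dots,N$. The MBS stores a finite set $\mathcal M_0$ of contents, and SBS $n$ caches $\mathcal M_n\subseteq\mathcal M_0$. Slots are indexed by $t=1,2,\dots$.

### A. Request Arrival Traffic

For $n\ge1$ and $m\in\mathcal M_n$, queue $(n,m)$ holds the requests for content $m$ from cell $n$. Queue $(0,m)$ holds the requests for $m$ that only the MBS can serve, including cache misses. Let $A_{n,m}(t)$ be the number of arrivals to queue $(n,m)$ during slot $t$, with finite mean $\lambda_{n,m}$. Arrivals are independent across queues and i.i.d. across slots. We assume that, for some $D\ge1$,
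$$\operatorname{Var}A_{n,m}(t)\le D\lambda_{n,m}\quad\text{for all }(n,m).\tag{1}$$
Poisson arrivals and sums of independent Bernoulli requests satisfy (1) with $D=1$.

### B. Service Model

In slot $t$, BS $n$ multicasts a content $u_n(t)\in\mathcal M_n$ or is idle, written $u_n(t)=0$. The multiple access constraint requires all SBSs to be idle whenever the MBS transmits. Sending $m$ from BS $n$ costs power $p(n,m)\ge0$, and $p(n,0)=0$. In line with the higher MBS power in [1], we assume
$$p(n,m)\le p(0,m)\quad\text{for all }(n,m).\tag{2}$$

### C. Request Queue Model

The queues start empty and evolve as
$$Q_{n,m}(t+1)=Q_{n,m}(t)-R_{n,m}(t)+A_{n,m}(t),\tag{3}$$
where $R_{n,m}(t)=Q_{n,m}(t)\mathbf 1(u_0(t)=m\text{ or }u_n(t)=m)$. In [1] the counters have an arbitrarily large upper limit, imposed for tractability. We impose none, so no request is discarded.

Our policies also keep first-in first-out lists of *tickets*. A ticket names a content and causes one transmission of it, even if the request that issued it has already been served. Suppose that a list starts empty and obeys $Z(t+1)=(Z(t)-K(t))^++X(t)$. Here $K$ and $X$ are independent i.i.d. sequences, $K$ is Bernoulli$(\kappa)$, and $X$ has mean $a<\kappa$ and variance at most $a$. The classical stationary mean is $(a-2a^2+\mathbb EX^2)/(2(\kappa-a))$. Hence
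$$\mathbb EZ(t)\le\frac{2a-a^2}{2(\kappa-a)}\le\frac a{\kappa-a}.\tag{4}$$

### D. Motivating Example

Take one SBS and Poisson requests. Let $J$ equally popular uncached contents have total rate $0.6$, and let the cached contents have total rate $0.3$. A single ticket list gives an average backlog below $5$, by (4).

Now let the tiers alternate. The MBS has half of the slots, so uncached requests must share transmissions at rate at least $0.1$. Lemma 1 below then forces a backlog of at least $J/6$. Thus, a policy cannot be made blind simply by running it at half speed.

## III. Problem Formulation and Reduction

### A. Problem Formulation

**Definition 1 (Policies).** A policy chooses a feasible action in slot $t$ from the earlier arrivals and a random seed that is independent of the arrivals. It is *blind* if there is a sequence $\sigma(t)\in\{0,1\}$, determined by the seed, such that the MBS transmits only when $\sigma(t)=1$ and the SBSs only when $\sigma(t)=0$. It is a *coin policy* if, in addition, the $\sigma(t)$ are i.i.d.

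Blind policies include those with any periodic pattern. The delay and power costs of a policy $\mu$ are
$$\bar d(\mu)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_{n,m}\mathbb EQ_{n,m}(t),\qquad \bar p(\mu)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_n\mathbb E\,p(n,u_n(t)).$$
For a weight $w\ge0$, let $\bar g^*$ be the infimum of $\bar d+w\bar p$ over all policies, and let $\bar g^{\rm b}$ be its infimum over blind policies.

**Problem 1 (Price of Blind Switching).** How large can $\bar g^{\rm b}/\bar g^*$ be?

Throughout, $O(\cdot)$ hides absolute constants only, and $0/0=0$.

### B. Reduction to Unit Batches

Fix a *reference policy* $\mu$ with $\bar d(\mu)<\infty$. In each queue with $\lambda\le D$, count $\mathbf 1(A>0)$ arrivals in place of $A$, and keep the actions of $\mu$. We call the result the *reduced network*. Its queues are no longer than the original ones.

Conversely, a modified queue has
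$$\mathbb E[A\mid A>0]\le\mathbb EA^2/\lambda\le\lambda+D\le2D,$$
by the Cauchy–Schwarz inequality. Hence, for a policy that reads only the reduced arrivals, the original delay cost is at most $2D$ times the reduced one.

In Sections IV and V, all rates and queues refer to the reduced network unless stated otherwise. Each of its queues is either Bernoulli, or has $\lambda>D$ and variance at most $\lambda^2$. So every queue with $\lambda<1$ is Bernoulli, and every queue satisfies
$$\mathbb EA^2\le\lambda+2\lambda^2.\tag{5}$$
Poisson arrivals also satisfy (5).

## IV. Properties of the Reference Policy

### A. Batching and Power

Since $\bar d(\mu)<\infty$, there are horizons $T\to\infty$ along which the expected total backlog in slot $T+1$ is bounded. Write $\langle F\rangle$ for the limit of $\frac1T\sum_{t\le T}\mathbb EF(t)$ along these horizons. We pass to a subsequence so that the finitely many limits used below exist.

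For a queue $i=(n,m)$, let $q_i=\langle Q_i\rangle$ and $e_i=\langle(R_i-1)^+\rangle$. By (3), $\langle R_i\rangle=\lambda_i\le q_i$. Define
$$L_n=\sum_mq_{n,m},\qquad \ell_m=\sum_nq_{n,m},\qquad L=\sum_nL_n\le\bar d(\mu).$$
Let $P_m$ be the average power that $\mu$ spends on content $m$, so that $\sum_mP_m\le\bar p(\mu)$. For a set $G$ of queues, $\lambda_G$, $q_G$ and $R_G$ denote sums over $G$.

**Lemma 1 (Cost of Batching).** Under (5), the following hold.

1. We have $e_i\le\lambda_iq_i$, and $\langle R_iR_{i'}\rangle\le\lambda_iq_{i'}+\lambda_{i'}q_i$ for $i\ne i'$.
2. Let $R'(t)$ be an integer with $0\le R'(t)\le R_G(t)$. If $\langle R'\rangle\ge\phi\lambda_G$ with $\phi>0$, and $\langle\mathbf 1(R'>0)\rangle\le\nu$, then
$$\phi^2\lambda_G\le\nu\,(2q_G+\phi).\tag{6}$$

**Lemma 2 (Power of Individual Service).** For every content $m$,
$$\sum_{n\ge0}\lambda_{n,m}\,p(n,m)\le(1+2\ell_m)P_m.$$

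*Proof.* Both lemmas are proved in Appendix A.

### B. Classification of Contents and Queues

We now assume $L\ge1/16$. The easy case $L<1/16$ is treated in the proof of Theorem 1.

A content is *heavy* if $\ell_m\ge1/16$. Among the remaining contents, the $\lceil32L\rceil$ with the largest $\lambda_{0,m}$ are also declared heavy (all of them, if there are fewer). The others are *light*. Let $\lambda^*$ be the largest $\lambda_{0,m}$ of a light content, or $0$ if there is none.

Whenever the MBS sends a light content $m$ while $Q_{0,m}=0$, let the SBSs that cache $m$ send it instead. This does not change any queue. From now on the actions refer to this modified policy, while $P_m$ keeps its original value. For $n\ge1$, define
$$x_m=\langle\mathbf 1(u_0=m)\rangle,\qquad y_{n,m}=\langle\mathbf 1(u_n=m,\,Q_{n,m}>0)\rangle,$$
$$o_{n,m}=\langle\mathbf 1(u_0=m,\,Q_{n,m}>0)\rangle,\qquad f_{n,m}=o_{n,m}/\lambda_{n,m}.$$
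Then $\lambda_{n,m}=y_{n,m}+o_{n,m}+e_{n,m}$. For light $m$, we have $\lambda_{0,m}=x_m+e_{0,m}$, and Lemma 1 gives
$$o_{n,m}\le\langle R_{0,m}R_{n,m}\rangle\le\lambda_{n,m}q_{0,m}+\lambda_{0,m}q_{n,m}.\tag{7}$$
Put $\tilde f_{n,m}=f_{n,m}$ for heavy $m$, and $\tilde f_{n,m}=\min\{f_{n,m},q_{0,m}\}$ for light $m$. Also put
$$s=1-\sum_mx_m,\qquad h=\sum_{m\text{ heavy}}x_m.$$

An SBS queue is *eligible* if $q_{n,m}<1/16$ and $f_{n,m}<1/8$. By Lemma 1, such a queue has $o_{n,m}+e_{n,m}\le\frac3{16}\lambda_{n,m}$, so
$$y_{n,m}\ge\lambda_{n,m}/2\ge o_{n,m}+e_{n,m}.\tag{8}$$
Cell $n$ is *tight* if its eligible queues have total rate greater than $s/8$, and *loose* otherwise. In a loose cell, all eligible queues are *pulled*. In a tight cell, we exclude the $\lceil32L_n\rceil$ eligible queues of largest rate (all of them, if there are fewer), and the other eligible queues are pulled. Every SBS queue that is not pulled is *pushed*.

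For $n\ge1$, let $a_n$, $o_n$ and $e_n$ be the sums of $\lambda_{n,m}$, $o_{n,m}$ and $e_{n,m}$ over the pulled queues of cell $n$. Let $v_n=s-\sum_{\text{pulled}}y_{n,m}$. Let $a_0$ and $e_0$ be the sums of $\lambda_{0,m}$ and $e_{0,m}$ over the light contents. Since $\sum_my_{n,m}\le s$, we have
$$a_0=1-s-h+e_0,\qquad a_n=s-v_n+o_n+e_n,\qquad\sum_{\text{pushed}}y_{n,m}\le v_n\le s.\tag{9}$$
Finally, define
$$\Delta_n=h+v_n+o_n+e_n\quad(n\ge1),\qquad\Delta_0=\min_{n\ge1}\Delta_n.$$

**Lemma 3 (Properties of the Classification).**

1. There are at most $64L$ heavy contents, and $e_0\le\lambda^*L\le h/16$.
2. We have $\sum_{n\ge1}a_n\le40sL$, and there are at most $320L$ tight cells.
3. Every cell has $\Delta_n\le h+s\le1$. Every tight cell has $v_n>0$ and $e_n\le v_n/16$.
4. We have $\sum_{n\ge1}\sum_m\lambda_{n,m}\tilde f_{n,m}^2/x_m=O(L)$.

*Proof.* See Appendix B.

### C. Spare Capacity

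In Section V, a constant fraction of $\Delta_n$ will become spare capacity at the MBS ($n=0$) and in each tight cell $n$. By (4), we then expect a backlog of order $a_n/\Delta_n$. The next lemma shows that the reference policy already pays this much, however it chooses the tier.

**Lemma 4 (Spare Capacity).**
$$\frac{a_0}{\Delta_0}+\sum_{n\text{ tight}}\frac{a_n}{\Delta_n}=O(L).$$
In particular, $\Delta_0>0$ if $a_0>0$.

*Proof.* See Appendix C.

## V. Queue-Blind Switching Algorithm

The new policy sends heavy contents from the MBS, and serves pushed queues from the SBSs, at random and at half of their reference rates. This frees capacity. Other requests issue tickets, unless an MBS transmission of their content has been announced for the near future.

### A. Parameters

Set $z_m=x_m/2$ for heavy $m$, and $z_m=-\ln(1-\lambda_{0,m})$ for light $m$. A light content has $\lambda_{0,m}<1/16$, so
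$$x_m\le\lambda_{0,m}\le z_m\le\lambda_{0,m}+\lambda_{0,m}^2\le\tfrac{17}{16}\lambda_{0,m}.\tag{10}$$
Thus $z_m\ge x_m/2$ for all contents. Let $\alpha=\sum_{m\text{ light}}z_m$.

If $\alpha>0$, define the lead times $\Gamma_j=2^j\lceil10L/\alpha\rceil$ for $j\ge0$. The *class* of a light content with $z_m>0$ is the least $j$ with $\Gamma_j\ge10q_{0,m}/z_m$. For each nonempty class, let
$$\alpha_j=\sum_{m\text{ in class }j}z_m,\qquad\delta_j=2^{-j/2}\Delta_0/32.$$
A pulled queue has the window $\tau_{n,m}=\lceil8\tilde f_{n,m}/z_m\rceil$ in a tight cell, and $\tau_{n,m}=0$ in a loose cell.

### B. The Coin Policy

**Algorithm 1 (Coin Policy with Announcements).**

1. *Slot types.* The seed gives every slot an independent type:
   - with probability $z_m$, the MBS pushes the heavy content $m$;
   - with probability $\alpha_j$, it is a *regular* MBS slot of class $j$;
   - with probability $\delta_j$, it is a *spare* MBS slot of class $j$;
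   - with the remaining probability $s'$, it is an SBS slot.

   The type of an SBS slot also includes a draw for each SBS $n$. It serves the pushed queue $(n,m)$ with conditional probability $y_{n,m}/(2s')$, and otherwise has a *pull slot*.
2. *MBS tickets.* An arrival to a queue $(0,m)$ with $m$ light issues a Poisson$(z_m)$ number of tickets, conditioned to be positive. The class-$j$ tickets of one slot join list $j$ in uniformly random order.
3. *Booking.* At the start of slot $t$, for each $j$ such that slot $t+\Gamma_j$ has class $j$, the MBS removes the first ticket of list $j$ and books its content for slot $t+\Gamma_j$. If the list is empty, a spare slot stays idle, while a regular slot is booked for a class-$j$ content drawn with probabilities $z_m/\alpha_j$. Regular class-$j$ slots $t\le\Gamma_j$ are booked initially by the same draw. All bookings are announced to the SBSs. Let $B(t)$ be the content sent in slot $t$ if it is an MBS push slot or a regular slot, and let $B(t)=0$ otherwise.
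4. *SBS tickets.* Let $I_{n,m}(t)$ indicate that $B(t')=m$ for some $t<t'\le t+\tau_{n,m}$. An arrival to a pulled queue $(n,m)$ in slot $t$ adds a ticket to the list of SBS $n$ if and only if $I_{n,m}(t)=0$. In a pull slot, SBS $n$ uses its first ticket, if it has one.

Let $\kappa_n=s'-\frac12\sum_{\text{pushed}}y_{n,m}$ be the probability of a pull slot for SBS $n$. Let $\rho_n=\sum_{\text{pulled}}\lambda_{n,m}\mathbb EI_{n,m}(t)$ be the rate of its pulled requests that issue no ticket.

**Lemma 5 (Feasibility and Margins).**

1. Algorithm 1 is a well-defined coin policy, and $\kappa_n\ge3s/8$ for all $n\ge1$.
2. The pairs (type of slot $t$, $B(t)$) are i.i.d., with $\Pr[B(t)=m]=z_m$. They are independent of the arrivals to the SBS queues and to the queues $(0,m)$ with $m$ heavy.
3. In a tight cell, $\kappa_n+\rho_n/2-a_n\ge\Delta_n/8$ and $\kappa_n\le a_n+\Delta_n$.

*Proof.* See Appendix D.

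The windows correlate the tickets of a tight cell over time, so (4) does not apply there. The following lemma replaces it.

**Lemma 6 (Backlog of a Tight Cell).** The ticket list of a tight cell $n$ has average expected length $O(1+a_n/\Delta_n)$.

*Proof.* See Appendix E.

### C. Performance Guarantee

**Theorem 1 (Upper Bound).** There is an absolute constant $C$ with the following property. In every network of Section II, and for every policy $\mu$ with $\bar d(\mu)<\infty$, there is a coin policy $\mu^{\rm c}$ whose costs in the original network satisfy
$$\bar d(\mu^{\rm c})\le CD\,\bar d(\mu),\qquad\bar p(\mu^{\rm c})\le3\,\bar p(\mu).$$
Apart from the common seed, the MBS observes only the arrivals to the queues $(0,m)$, and each SBS observes only its own arrivals and the announcements of the MBS. In particular, $\bar g^{\rm b}\le CD\,\bar g^*$ for every $w\ge0$.

*Proof.* See Appendix F.

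## VI. Lower Bounds and Discussions

**Theorem 2 (Lower Bounds).** Let $\varepsilon>0$.

1. For every integer $D\ge1$, some network of Section II with one SBS and content-dependent MBS power has $\bar g^{\rm b}/\bar g^*\ge D+1-\varepsilon$.
2. For every integer $D\ge1$, some network of Section II with two SBSs and $w=0$ has $\bar g^{\rm b}/\bar g^*\ge D/4-\varepsilon$.
3. Suppose that arrivals in different cells may be dependent. For every $N\ge1$, some network with $N$ SBSs, Poisson arrivals at every queue, and powers satisfying (2) has $\bar g^{\rm b}/\bar g^*\ge N+1-\varepsilon$.

*Proof.* See Appendix G.

Theorems 1 and 2 show that the answer to Problem 1 is $\Theta(D)$, even when only delay is counted. Queue-aware tier switching can gain a large factor when requests come in bursts, within one queue or simultaneously across cells. High load and a large number of independent cells do not by themselves produce such a gain.

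Algorithm 1 converts a given policy, such as one from [1] if its delay remains finite with unbounded counters, using $O(N|\mathcal M_0|)$ of its long-run averages. It does not find a good reference policy. The constant $C$ given by our proof is large, and we have not optimized it.

## VII. Conclusion

We have determined the order of the worst-case price of blind tier switching in cache-enabled HetNets. With unbounded counters, independent arrivals and an MBS that uses at least as much power as the SBSs, it is proportional to the dispersion bound $D$. A biased coin and one-way announcements attain this order. The exact worst case for Poisson requests, which lies between $2$ and $C$, remains open. It would also be useful to treat overlapping small cells, where more than two transmission patterns compete.

## Appendix A: Proofs of Lemmas 1 and 2

Let $U_i=Q_i-R_i\ge0$. The arrivals of slot $t$ are independent of the state and action of that slot, so
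$$\mathbb E[Q_iQ_{i'}](t+1)=\mathbb E[U_iU_{i'}+\lambda_iU_{i'}+\lambda_{i'}U_i](t)+\mathbb E[A_iA_{i'}].$$
Moreover, $U_iU_{i'}\le Q_iQ_{i'}-R_iR_{i'}$. Sum over $t$, use the empty initial state, and drop the nonnegative terminal term. This gives
$$\langle R_iR_{i'}\rangle\le\lambda_iq_{i'}+\lambda_{i'}q_i-2\lambda_i\lambda_{i'}+\mathbb E[A_iA_{i'}].$$
For $i\ne i'$, independence gives the stated bound. For $i=i'$, (5) gives $\langle R_i(R_i-1)\rangle\le2\lambda_iq_i$. Since $(r-1)^+\le r(r-1)/2$ for integers $r\ge0$, Property 1 follows.

Summing these bounds gives $\langle R_G(R_G-1)\rangle\le2\lambda_Gq_G$. Put $r=\langle R'\rangle$. By the Cauchy–Schwarz inequality,
$$r^2\le\nu\langle R'^2\rangle\le\nu(2\lambda_Gq_G+r)\le\nu r\,(2q_G/\phi+1).$$
If $r>0$, divide by $r$ and use $r\ge\phi\lambda_G$ to obtain (6). If $r=0$, then $\lambda_G=0$ and (6) is trivial.

For Lemma 2, fix $m$ and $\theta>0$, and let $G_\theta=\{(n,m):p(n,m)\ge\theta\}$. By (2), requests leave $G_\theta$ only through transmissions of $m$ with power at least $\theta$. Let $\nu_\theta$ be the rate of these transmissions. Then (6), with $\phi=1$, gives $\lambda_{G_\theta}\le(1+2\ell_m)\nu_\theta$. Integrating over $\theta$ proves the lemma. ∎

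## Appendix B: Proof of Lemma 3

*Property 1.* There are at most $16L+32L+1\le64L$ heavy contents. Lemma 1 gives $e_0\le\lambda^*L$. If a light content exists, then $\lceil32L\rceil$ heavy contents have $\lambda_{0,m}\ge\lambda^*$ and $q_{0,m}<1/16$. By (6), each of them has $x_m\ge\lambda_{0,m}/(1+2q_{0,m})\ge\lambda^*/2$. Hence $h\ge16\lambda^*L$.

*Property 2.* Let $G$ be the set of all eligible queues, and let $R'$ count the nonempty ones cleared by SBSs. By (8), inequality (6) applies with $\phi=1/2$ and $\nu=s$. It gives $\lambda_G\le s(8L+2)\le40sL$. Both claims follow; if $s=0$, then $\lambda_G=0$ and no cell is tight.

*Property 3.* By (8), $o_n+e_n\le s-v_n$, so $\Delta_n\le h+s\le1$. In a tight cell, the eligible queue of largest rate is pushed and has $y_{n,m}>0$, so $v_n>0$. If the cell has no pulled queue, then $e_n=0$. Otherwise, let $\lambda'$ be the largest rate of a pulled queue. Each of the $\lceil32L_n\rceil$ excluded queues has $y_{n,m}\ge\lambda'/2$. Hence $v_n\ge16\lambda'L_n\ge16e_n$.

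*Property 4.* Fix $m$. Let $F=1$ if $m$ is heavy, and $F=q_{0,m}$ if it is light. For $k\ge1$, let $\phi_k=2^{-k}F$, and let $G_k$ contain the SBS queues $(n,m)$ with $\phi_k<\tilde f_{n,m}\le2\phi_k$. Let $R'$ count the nonempty queues of $G_k$ cleared by the MBS. Since $f\ge\tilde f$, (6) applies with $\phi=\phi_k$ and $\nu=x_m$. Therefore
$$\sum_{n\ge1}\lambda_{n,m}\tilde f_{n,m}^2\le\sum_k4\phi_k^2\lambda_{G_k}\le x_m(8\ell_m+4F).$$
Divide by $x_m$ and sum over $m$. The values of $F$ sum to at most $65L$, by Property 1. ∎

## Appendix C: Proof of Lemma 4

We first prove a general inequality. Suppose that
$$W(t+1)=W(t)+V(t)+\xi(t),$$
where the $\xi(t)$ are identically distributed and $\xi(t)$ is independent of $(W(t),V(t))$. Suppose also that $\xi$ is a constant plus a signed sum of independent Bernoulli variables, whose means are at most $1/2$ and sum to $a$. If $\langle|W|\rangle<\infty$, then
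$$a\le10\,\big(2\langle|W|\rangle+1\big)\,\langle|V|\rangle.\tag{11}$$

To see this, let $\theta=1/(2\langle|W|\rangle+1)\le1$ and $\Phi=\langle e^{\mathrm i\theta W}\rangle$. Then $|\Phi|\ge1-\theta\langle|W|\rangle\ge1/2$. Let $\psi=\mathbb Ee^{\mathrm i\theta\xi}$. Taking the product over the Bernoulli means $\lambda$, we have
$$|\psi|^2=\prod\big(1-2\lambda(1-\lambda)(1-\cos\theta)\big)\le e^{-a(1-\cos\theta)}\le e^{-2a\theta^2/5}.$$
The recursion gives $\Phi=\psi\,\langle e^{\mathrm i\theta(W+V)}\rangle$. Hence
$$(1+a\theta^2/5)\,|\Phi|\le|\Phi|+\theta\langle|V|\rangle.$$
Together with $|\Phi|\ge1/2$, this yields (11).

Now return to the reference policy. Let $Z_n$ be the total length of the pulled queues of cell $n$, and let $Z_0$ be that of the queues $(0,m)$ with $m$ light. Let $A_n$ be the corresponding total arrivals. All of these queues have Bernoulli arrivals with means below $1/16$. With $\chi=\mathbf 1(u_0=0)$, write
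$$Z_n(t+1)=Z_n(t)-\chi(t)+V_n(t)+A_n(t)\qquad(n\ge1),$$
$$Z_0(t+1)=Z_0(t)-1+\chi(t)+V_0(t)+A_0(t).$$
Explicitly,
$$\begin{aligned}V_n={}&\mathbf 1(u_0=0\text{ and SBS }n\text{ clears no nonempty pulled queue})\\&-\mathbf 1(\text{the MBS clears a nonempty pulled queue of cell }n)-\sum_{\text{pulled}}(R_{n,m}-1)^+,\\V_0={}&\mathbf 1(u_0\text{ is heavy})-\sum_{m\text{ light}}(R_{0,m}-1)^+.\end{aligned}$$
Hence $\langle|V_n|\rangle\le v_n+o_n+e_n=\Delta_n-h$, and $\langle|V_0|\rangle\le h+e_0\le2h$.

The tier decision $\chi$ cancels from $Z_0+Z_n$. So (11) gives, for every $n\ge1$,
$$a_0+a_n\le20(2L+1)\Delta_n.\tag{12}$$
It also cancels from $Z_n-Z_{n'}$. For distinct cells with $\Delta_{n'}\le\Delta_n$, (11) gives
$$a_n\le20(2L_n+2L_{n'}+1)\Delta_n.\tag{13}$$
Order the tight cells by increasing $\Delta_n$. Use (12) for $a_0/\Delta_0$ and for the first tight cell. For each later tight cell, use (13) with its predecessor as $n'$. Each $L_n$ occurs at most twice in these uses of (13), and there are at most $320L$ tight cells. The total is therefore $O(L)$. ∎

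## Appendix D: Proof of Lemma 5

*Property 1.* By (10), $a_0\le\alpha\le a_0+\lambda^*L$. With (9) and Lemma 3, this gives
$$1-s-h\le\alpha\le1-s-7h/8.$$
We have $s'=1-h/2-\alpha-\sum_j\delta_j$ and $\sum_j\delta_j\le\Delta_0/8$. Hence, for every $n\ge1$,
$$s+\frac{3h}8-\frac{\Delta_n}8-\frac{v_n}2\le\kappa_n\le s'\le s+\frac h2.\tag{14}$$
Since $\Delta_n\le h+s$ and $v_n\le s$, the left side is at least $3s/8$. So all probabilities in Step 1 are valid.

It remains to check that $I_{n,m}(t)$ is known in slot $t$. Pushes of heavy contents are determined by the seed. For $m$ in class $j$, (10) gives $z_m\le2q_{0,m}$, so
$$\tau_{n,m}\le8q_{0,m}/z_m+1\le10q_{0,m}/z_m\le\Gamma_j.$$
The relevant bookings have therefore been made. A light content with $z_m=0$ has $\tau_{n,m}=0$.

*Property 2.* Since $1-e^{-z_m}=\lambda_{0,m}$, the ticket counts of Step 2 are independent Poisson$(z_m)$ variables. Condition on all slot types and on the total number of tickets of each class in each slot. This determines which list position, or which fresh draw, fills each regular slot. By Poisson splitting and the random ordering, the contents in the positions of list $j$ are independent with law $z_m/\alpha_j$. The same holds for the fresh draws, and different classes are independent. Different slots use different positions or draws, which proves the distributional claim. The independence claim holds because Steps 1–3 read only the arrivals to queues $(0,m)$ with $m$ light.

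*Property 3.* A pulled queue has $8\tilde f_{n,m}\le1$. In a tight cell, therefore,
$$\mathbb EI_{n,m}=1-(1-z_m)^{\tau_{n,m}}\ge1-e^{-8\tilde f_{n,m}}\ge4\tilde f_{n,m}.$$
For light $m$, (7) gives $\lambda_{n,m}\tilde f_{n,m}\ge o_{n,m}-\lambda^*q_{n,m}$. For heavy $m$, $\lambda_{n,m}\tilde f_{n,m}=o_{n,m}$. Thus $\rho_n\ge4(o_n-\lambda^*L)\ge4o_n-h/4$. Combining this with (9) and (14),
$$\kappa_n+\frac{\rho_n}2-a_n\ge\frac h4+\frac{v_n}2+o_n-e_n-\frac{\Delta_n}8\ge\frac{\Delta_n}8,$$
where the last step uses $e_n\le v_n/16$. Finally, $\kappa_n\le s+h/2\le a_n+v_n+h\le a_n+\Delta_n$. ∎

## Appendix E: Proof of Lemma 6

We drop the index $n$, and sums over $m$ run over the pulled queues. Let
$$X(t)=\sum_mA_m(t)(1-I_m(t)),\qquad S(t)=\sum_m\lambda_mI_m(t),$$
and let $K(t)$ indicate a pull slot. The list length after service in slot $t$ satisfies
$$Y(t+1)=\big(Y(t)+X(t)-K(t+1)\big)^+.$$
The length before service is at most $Y+1$. Put $\gamma=\Delta/16>0$ and
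$$\xi_1(t)=X(t)-a+S(t)-\gamma,\qquad\xi_2(t)=\kappa-K(t+1)-\gamma,\qquad\xi_3(t)=\rho/2-S(t).$$
By Lemma 5, $X(t)-K(t+1)\le\xi_1(t)+\xi_2(t)+\xi_3(t)$. Define $Y_r(1)=0$ and $Y_r(t+1)=(Y_r(t)+\xi_r(t))^+$. Induction gives $Y\le Y_1+Y_2+Y_3$.

Suppose that the increments of such a recursion are independent, with mean $-\gamma$ and variance at most $b$. Then
$$\mathbb EY_r(t+1)^2\le\mathbb EY_r(t)^2-2\gamma\,\mathbb EY_r(t)+b+\gamma^2.$$
So the average of $\mathbb EY_r$ over any horizon is at most $(b+\gamma^2)/(2\gamma)$. This applies to $Y_1$, conditionally on the sequence $B$, with $b=a$. It applies to $Y_2$ with $b=\kappa\le a+\Delta$. Since $\Delta\le1$, both averages are $O(1+a/\Delta)$.

For $Y_3$ we may assume $\rho>0$. Fix $t$, and let $S_k=S(t-k+1)+\dots+S(t)$. Then
$$Y_3(t+1)=\max_{0\le k\le t}\Big(\frac{\rho k}2-S_k\Big)\le\frac\rho2\sum_{k=1}^t\mathbf 1\Big(S_k<\frac{\rho k}2\Big),\tag{15}$$
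because the sequence being maximized starts at $0$ and rises by at most $\rho/2$ in each step.

We use the following inequality from [13]. Let $H\ge0$ be a function of finitely many independent variables. Suppose that there are functions $H_l$, each not depending on the $l$-th variable, with $0\le H-H_l\le1$ and $\sum_l(H-H_l)\le H$. Then $\Pr[H\le\mathbb EH-u]\le\exp(-u^2/(2\mathbb EH))$ for $0<u\le\mathbb EH$.

Give weight $\lambda_m$ to each pair $(m,t')$ with queue $m$ pulled and $t-k<t'\le t$. Say that slot $l$ *covers* this pair if $B(l)=m$ and $t'<l\le t'+\tau_m$. Then $S_k$ is the total covered weight, a function of the independent variables $B(l)$. Since $o_m\le x_m\le2z_m$, one slot covers weight at most
$$\lambda_m\tau_m\le8o_m/z_m+1\le17.$$
Omitting a slot removes only the weight covered by that slot alone, and these losses sum to at most $S_k$. The inequality therefore applies to $H=S_k/17$, whose mean is $\rho k/17$. It gives $\Pr[S_k<\rho k/2]\le e^{-\rho k/136}$. By (15), $\mathbb EY_3(t+1)\le68$. ∎

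## Appendix F: Proof of Theorem 1

By Section III-B, it suffices to obtain delay cost $O(L)$ in the reduced network and power cost at most $3\sum_mP_m$. We take $C\ge3$.

First let $L<1/16$. All queues are Bernoulli, and their total rate is at most $L$. Use a fair coin, and let every arrival to $(n,m)$ issue a ticket at BS $n$. By (4), the delay cost is at most $L/(1/2-1/16)\le3L$. By Lemma 2, the power cost is at most $\frac98\sum_mP_m$.

Now let $L\ge1/16$, and use Algorithm 1.

*Power.* A heavy content is sent by the MBS at rate $x_m/2$. SBS $n$ sends it at rate $y_{n,m}/2$ if its queue is pushed, and at rate at most $\lambda_{n,m}\le2y_{n,m}$ if it is pulled. The modification in Section IV-B did not affect heavy contents, so the power is at most $2P_m$.

A light content is sent by the MBS at rate $z_m$ in regular slots, and at rate at most $z_m$ in spare slots. SBS $n$ sends it at rate at most $\lambda_{n,m}$. By (10) and Lemma 2, the power is at most $\frac{17}8\cdot\frac98P_m<3P_m$ when $P_m>0$, and is zero otherwise.

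*Delay.* We bound five contributions.

1. *MBS queues of heavy contents.* Queue $(0,m)$ is cleared independently in each slot with probability $z_m$. Its mean length is at most $\lambda_{0,m}/z_m\le2(2q_{0,m}+1)$, by (6). The sum is $O(L)$ by Lemma 3.

2. *MBS queues of light contents.* A request is served no later than the slot booked for its first ticket. By (4), class $j$ contributes at most $\alpha_j/\delta_j+\alpha_j\Gamma_j$. For $j\ge1$, the minimality of the class gives
$$\alpha_j\Gamma_j\le20\sum_{m\text{ in class }j}q_{0,m}.$$
Also, $\alpha_0\Gamma_0\le10L+\alpha\le12L$. Hence $\sum_j\alpha_j\Gamma_j\le32L$, and $\alpha_j\le20L/\Gamma_j\le2^{1-j}\alpha$. By (10) and Lemma 4,
$$\sum_j\frac{\alpha_j}{\delta_j}\le\frac{64\alpha}{\Delta_0}\sum_{j\ge0}2^{-j/2}=O(L).$$

3. *Pushed queues.* By Lemma 5, such a queue has mean length at most $\lambda_{n,m}/(z_m+y_{n,m}/2)$. There are three cases.
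   - Suppose that $q_{n,m}\ge1/16$, or that the queue is an excluded eligible queue. There are at most $16L+\sum_{\text{tight}}(32L_n+1)=O(L)$ such queues. By (6) with $\nu=x_m+y_{n,m}$, each has mean length at most $2(2q_{n,m}+1)$.
   - Suppose that $f_{n,m}\ge1/8$ and $m$ is heavy. The mean length is at most $128\lambda_{n,m}\tilde f_{n,m}^2/x_m$. These terms sum to $O(L)$ by Lemma 3.
   - Suppose that $f_{n,m}\ge1/8$ and $m$ is light. Since $q_{0,m}<1/16$, (7) gives $\lambda_{n,m}\le16\lambda_{0,m}q_{n,m}$. The mean length is thus at most $16q_{n,m}$.

4. *Pulled requests without tickets.* These arrive to queue $(n,m)$ at rate at most $\lambda_{n,m}z_m\tau_{n,m}$, and each waits at most $\tau_{n,m}$ slots. They contribute at most
$$\lambda_{n,m}z_m\tau_{n,m}^2\le256\,\lambda_{n,m}\tilde f_{n,m}^2/x_m+2\lambda_{n,m}.$$
The sum is $O(L)$ by Lemma 3.

5. *Pulled requests with tickets.* In a loose cell, $\kappa_n-a_n\ge s/4$, so (4) bounds the list by $4a_n/s$. These bounds sum to at most $160L$. By Lemmas 3, 4 and 6, the tight cells contribute $\sum_{\text{tight}}O(1+a_n/\Delta_n)=O(L)$.

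The total delay cost is $O(L)$. The statement about observations holds by construction. ∎

## Appendix G: Proof of Theorem 2

We first bound a backlog that is served according to a blind pattern. Suppose that $Z\ge0$ and
$$Z(t+1)\ge Z(t)+A(t)-\sigma(t)-\beta(t),$$
where the $A(t)$ are i.i.d. Poisson$(a)$ with $a>0$, the sequence $\sigma$ is independent of $A$, and $\beta\ge0$. For $t\ge k$,
$$Z(t+1)\ge\max_{0\le r\le k}\sum_{l=0}^{r-1}\big(A(t-l)-\sigma(t-l)\big)-\sum_{l=0}^{k-1}\beta(t-l).$$
The expectation of the maximum over the arrivals is a convex function of $(\sigma(t),\dots,\sigma(t-k+1))$. Jensen's inequality, applied over the seed and over $t$, gives
$$\langle Z\rangle\ge F_k(a,\langle\sigma\rangle)-k\langle\beta\rangle,\qquad F_k(a,x)=\mathbb E\max_{0\le r\le k}\sum_{l=1}^r(A(l)-x).\tag{16}$$

Each $F_k$ is continuous in $x$, and $F_k$ increases to a limit $F$ as $k\to\infty$. We have $F=\infty$ for $x\le a$. For $a<x\le1$, $F$ is the stationary mean of $W'=(W+A-x)^+$. Let $U=(x-W-A)^+\le1$. Equating first and second moments gives $\mathbb EU=x-a$ and $2(x-a)F=a+(x-a)^2-\mathbb EU^2$. Hence
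$$F(a,x)\ge\frac a{2(x-a)}-\frac12.\tag{17}$$

*Property 1.* Fix $\eta\in(0,1)$, and let $b_0=(1-\eta)D/(D+1)$ and $b_1=(1-\eta)/(D+1)$. There are $J$ uncached contents. Each receives a Poisson$(b_0/J)$ number of batches per slot, with $D$ requests in each batch. There are also $J$ cached contents, each requested only in the small cell at Poisson rate $b_1/J$. Set $w=1$. Let $p(0,m)=J$ for cached contents, and let all other powers be zero. Assumptions (1) and (2) hold.

Consider the queue-aware policy that issues one ticket per batch at the MBS and one per cached request at the SBS, and gives priority to the MBS. By (4), the MBS list has mean length at most $b_0/(1-b_0)\le D$. The two lists together have mean length at most $1/(2\eta)$. Hence, for every $J$,
$$\bar g^*\le D^2+\frac1{2\eta}.$$

Now take any sequence of blind policies with $J\to\infty$ and bounded costs. Pass to a subsequence on which $\langle\sigma\rangle\to x$. Apply (16) to the uncached backlog, counted in batches, with pattern $\sigma$. Apply it to the cached backlog with pattern $1-\sigma$. In each case, take $\beta$ to be the sum of $(R_i-1)^+$ over the group, in the same units, plus the indicator that the MBS sends a cached content.

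Lemma 1 and the bounded cost give $\langle\beta\rangle\to0$. Let $J\to\infty$ and then $k\to\infty$. The lower limit of the costs is at least $DF(b_0,x)+F(b_1,1-x)$. The two margins $x-b_0$ and $1-x-b_1$ sum to $\eta$. So (17) and the Cauchy–Schwarz inequality give
$$\liminf_{J\to\infty}\bar g^{\rm b}\ge\frac{(\sqrt{Db_0}+\sqrt{b_1})^2}{2\eta}-\frac{D+1}2=\frac{(D+1)(1-2\eta)}{2\eta}.$$
Taking $\eta$ small and then $J$ large proves Property 1.

*Property 2.* Fix $b_0\in(0,1)$, and let $b_1=1-b_0-\eta$ with $\eta$ small. Use the same uncached traffic. Give each of two SBSs its own $J$ contents, each requested only in its cell at Poisson rate $b_1/J$. Set $w=0$. With priority to the MBS, the MBS list together with either SBS list obeys (4) with $\kappa=1$. Hence
$$\bar g^*\le\frac{Db_0}{1-b_0}+\frac1\eta.$$

Take blind policies with bounded costs as before. An MBS slot clears at most one nonempty queue, and an SBS slot clears at most two. Counting batches, Lemma 1 gives $\sum_ie_i\to0$. Hence $b_0+2b_1\le x+2(1-x)$, that is, $x\le b_0+2\eta$. By (16) with $\beta=\sum_i(R_i-1)^+$ over the uncached queues, and by (17),
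$$\liminf_{J\to\infty}\bar g^{\rm b}\ge D\Big(\frac{b_0}{4\eta}-\frac12\Big).$$
Take $b_0$ close to $1$, then $\eta$ small, and then $J$ large.

*Property 3.* Use the network of Property 1 with batches of size one, and with rates $b_0=(1-\eta)/(N+1)$ and $b_1=(1-\eta)N/(N+1)$. Replace its SBS by $N$ copies that have identical caches and identical arrival sample paths. Priority to the SBSs gives $\bar g^*\le N^2+1/(2\eta)$.

Neither (16) nor the bound $e_i\le\lambda_iq_i$ uses independence between cells. Applying them to the MBS and to each cell gives the lower bound
$$F(b_0,x)+NF(b_1,1-x)\ge\frac{(N+1)(1-2\eta)}{2\eta}$$
on the limiting blind cost. The claim follows as in Property 1. ∎

## References

[1] B. Zhou, Y. Cui, and M. Tao, "Stochastic content-centric multicast scheduling for cache-enabled heterogeneous cellular networks," arXiv:1509.06611, 2015.

[2] S. V. Hanly, C. Liu, and P. Whiting, "Capacity and stable scheduling in heterogeneous wireless networks," arXiv:1408.1764, 2014.

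[3] Q. Ye, M. Al-Shalash, C. Caramanis, and J. G. Andrews, "On/off macrocells and load balancing in heterogeneous cellular networks," arXiv:1305.5585, 2013.

[4] B. Zhuang, D. Guo, and M. L. Honig, "Traffic-driven spectrum allocation in heterogeneous networks," arXiv:1408.6011, 2014.

[5] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Performance Evaluation*, vol. 5, no. 4, pp. 235–242, 1985.

[6] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," in *Proc. ACM-SIAM SODA*, 1998.

[7] C. Kenyon, N. Schabanel, and N. Young, "Polynomial-time approximation scheme for data broadcast," in *Proc. ACM STOC*, 2000; arXiv:cs/0205012.

[8] N. Bansal, R. Krishnaswamy, and V. Nagarajan, "Better scalable algorithms for broadcast scheduling," in *Proc. ICALP*, 2010.

[9] S. Acharya, M. Franklin, and S. Zdonik, "Balancing push and pull for data broadcast," in *Proc. ACM SIGMOD*, 1997.

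[10] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.

[11] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, pp. 1135–1149, 2002.

[12] D. Hurtado-Lange and S. T. Maguluri, "Transform methods for heavy-traffic analysis," *Stochastic Systems*, vol. 10, no. 4, 2020.

[13] S. Boucheron, G. Lugosi, and P. Massart, "A sharp concentration inequality with applications," *Random Structures & Algorithms*, vol. 16, no. 3, pp. 277–292, 2000.

[14] B. Hajek, "The proof of a folk theorem on queuing delay with applications to routing in networks," *J. ACM*, vol. 30, no. 4, 1983.

[15] L. Kleinrock, *Communication Nets: Stochastic Message Flow and Delay*. McGraw-Hill, 1964.
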